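# What Sorting Along Lines Finds: Sharp Thresholds for Complete-data k-nearest-neighbor Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The k-nearest-neighbor graph of a sample can be estimated by sorting the data along $m$ lines and comparing each point with its $w$ predecessors and $w$ successors on each line. We determine what this method finds. On a manifold of dimension $d\ge2$, with $w$ fixed and random lines, the true neighbors appear at $m\asymp n^{1-1/d}$. Below this threshold the reported distances follow the Poisson law of a sample of dimension $d-1$, and the resulting estimate of the intrinsic dimension converges to $d-1$. For densities on smooth convex bodies with $d\ge3$, recovery of the whole graph has a sharp threshold of order $n^{1-1/d}(\log n)^{1+1/d}$, whose constant we compute. Finally, we prove a lower bound for all systems of directions, including low-discrepancy and data-dependent ones. For uniform data on a symmetric convex body, away from the boundary, no system chosen in advance is asymptotically cheaper than a single sort.

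*Keywords*: dimension estimation, hyperplane slices, nearest-neighbor graph, plank problem, random projections, sharp threshold.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent points of $\mathbf R^p$ with law $\mu$, and fix $k$. We study the following way of looking for the $k$ nearest neighbors of all the points at once.

**Definition 1.1.** *Candidate. Let $\theta_1,\dots,\theta_m$ be unit vectors and let $w\ge k$. A sample point $y\ne x$ is a candidate of the sample point $x$ if, for some $j$, fewer than $w$ sample points project on $\theta_j$ strictly between $x$ and $y$.*

We write $\hat r_i(x)$ for the distance from $x$ to its $i$-th closest candidate, and $r_i(x)$ for the distance to its true $i$-th neighbor. Each point scans at most $2mw$ list entries, so $mw$ measures the cost.

Murua and Wicker (2020) proposed this method with $w=k$ and random normal directions, as a quasi-linear replacement for exact search. Their bounds on $m$ are logarithmic in $n$ provided that a margin (their Theorem 2.3) or a ratio of lengths (their Theorem 2.5) stays fixed. In a growing sample these quantities tend to zero. They also observed that the method underestimates the intrinsic dimension, and they asked whether low-discrepancy directions would improve it. We answer the three questions that this leaves.

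1. *How many projections are needed?* For most points of a $d$-dimensional manifold, the answer is of order $n^{1-1/d}$ (Theorem 2.3). For all points, we find the sharp threshold (Theorem 2.4). The cost is polynomial for every law of dimension greater than one, however irregular (Theorem 2.1).
2. *What is computed with fewer projections?* The method samples hyperplane slices of the distribution. To first order the reported distances do not depend on $n$, and exactly one dimension is lost (Theorems 2.3 and 3.1). Adding one gives a consistent estimator in quasi-linear time.
3. *Can better directions help?* They can save at most a logarithmic factor, even when chosen after seeing the data. A single sort with a wide window already saves that factor (Theorem 2.6 and Corollary 2.8).

The exponent $1-1/d$ is familiar from upper bounds. Friedman, Baskett, and Shustek (1975) obtained it for search along one sorted axis. Li and Malik (2016) obtained it for several random lines under a growth condition, and Dasgupta and Sinha (2015) bounded the expected number of points that project between a query and its neighbor. Kleinberg (1997) and Fagin, Kumar, and Sivakumar (2003) combine projections by voting, which is a different rule. Sao (2026) computes the overlap of neighbor lists after one projection of Gaussian data, for a fixed number of competitors. We know of no earlier limit law for the candidates, no sharp threshold, and no lower bound valid for all directions.

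We borrow three ideas. The loss of one dimension under slicing goes back to Marstrand (1954). The treatment of unusually long neighbor edges follows the pattern in Penrose (1999). The lower bound for arbitrary directions uses Bang's (1951) solution of the plank problem.

Section 2 contains the results on the graph, and Section 3 applies them to dimension estimation. Section 4 discusses their scope. A concentration estimate is proved in the Appendix.

## 2. Method

The procedure under study is Algorithm 1.

> **Algorithm 1** Estimation of the k-nearest-neighbor graph by sorting
>
> **Require:** the sample, directions $\theta_1,\dots,\theta_m$, a window $w$
> 1. For each $j$, sort the sample by $\theta_j\cdot X_i$.
> 2. For each point, collect its $w$ predecessors and $w$ successors in every list.
> 3. For each point, return the $k$ closest distinct points collected.

*Random directions* are independent of each other and of the data, and follow the uniform law $\sigma$ on the unit sphere. Normal vectors give the same orderings. We write $v_j$ for the volume of the unit ball of $\mathbf R^j$, and $\ell=\log n$. "With high probability" means with probability tending to one. The positive constants $c,C$ do not depend on $n$. For $p\ge2$ and $0<h\le\|v\|$,

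$$c\,h/\|v\|\le\sigma\{\theta:|\theta\cdot v|\le h\}\le C\,h/\|v\|. \tag{1}$$

The upper bound holds for all $h>0$ and all $p$.

### 2.1. Preliminary results

We say that $\mu$ has dimension $s\in(0,\infty)$ if $\log\mu(B(x,\rho))/\log\rho\to s$ as $\rho\to0$, for $\mu$-almost every $x$. The first result needs no other assumption.

**Theorem 2.1.** *Let $\mu$ have dimension $s$, let the directions be random, and let $\epsilon>0$.*

*(i) If $w\ge n^{\max(0,1-1/s)+\epsilon}$, then with high probability the first direction alone finds the $k$ nearest neighbors of $X_1$.*

*(ii) If $s>1$ and $m^2w\le n^{1-1/s-\epsilon}$, then $\hat r_1(X_1)/r_k(X_1)\to\infty$ in probability.*

*Proof.* Take $\eta>0$ small and put $\rho=n^{-1/(s+\eta)}$. For almost every $x$ we have $\mu(B(x,t))\le C(x)t^{s-\eta}$ for all $t$, and $n\mu(B(x,\delta\rho))\to\infty$ for each $\delta>0$. In particular $r_k(X_1)/\rho\to0$ in probability.

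Part (i) is the argument of Dasgupta and Sinha (2015). Given $X_1=x$, the expected number of points projecting within $\rho$ of $x$ is at most

$$n\int\min\{1,C\rho/\|z-x\|\}\,d\mu(z)\le C(x)\,n\rho^{\min(1,s)-\eta}.$$

For small $\eta$ this is $o(w)$, and Markov's inequality applies.

For (ii), put $q=\rho^{s-\eta-1}$ and $h=(w/q)^{1/2}/n$. For small $\eta$ we have $m^2wq\to0$. By (1), the probability that some sample point of $B(x,\rho)$ projects within $h$ of $x$ in some direction is at most

$$Cmnh\int_{B(x,\rho)}\frac{d\mu(z)}{\|z-x\|}\le C(x)\,m(wq)^{1/2}\to0.$$

On a given line, an interval of length $h$ contains at most $w$ projected points that have fewer than $w$ successors within distance $h$. The same holds for predecessors. By exchangeability, the probability that $\|X_1\|\le K$ and that some window of $X_1$ extends farther than $h$ is at most

$$2mw(2K/h+1)/n=4Km(wq)^{1/2}+2mw/n\to0.$$

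Since $K$ is arbitrary, $\hat r_1(X_1)\ge\rho$ with high probability. □

Thus, with $n^{o(1)}$ projections, the critical exponent of the window is exactly $\max(0,1-1/s)$. To go beyond exponents, and to allow many projections, we use the usual manifold model.

**Assumption (M).** There is an integer $d\ge2$ such that $\mu$-almost every $x$ has a neighborhood in which $\mu$ has a continuous positive density $f$ on a $d$-dimensional $C^2$ submanifold through $x$.

Nothing is assumed about compactness, boundaries or tails. For such an $x$, let $b=b(\theta,x)$ be the length of the projection of $\theta$ on the tangent space. Then

$$\sigma\{b\le t\}\le Ct^d. \tag{2}$$

By Fubini's theorem, for almost every $\theta$ we have $b>0$ at $\mu$-almost every point, so $\theta\cdot X_1$ has a density $g_\theta$. By Lebesgue's differentiation theorem and Fubini's theorem again, for $\mu$-almost every $x$ and almost every $\theta$,

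$$\lim_{t\downarrow0}t^{-1}\mu\{z:0<\pm\theta\cdot(z-x)\le t\}=g_\theta(\theta\cdot x)\in(0,\infty). \tag{3}$$

**Lemma 2.2.** *Let $x$ be as in (M), let $\delta>0$, and write $S(I)=\{z:\theta\cdot(z-x)\in I\}$ for an interval $I$. There are constants $c_0,C$, independent of $\theta$, such that whenever $b>0$:*

*(i) if $I\subset[-c_0b^2,c_0b^2]$, the part of $S(I)$ with $c_0b\le\|z-x\|\le\delta$ has mass at least $c_0b^{d-2}|I|$;*

*(ii) if $\rho\le c_0b$, then $\mu(S(I)\cap B(x,\rho))\le C\rho^{d-1}|I|/b$;*

*(iii) for fixed $\theta$, as $\rho\to0$ and $\sup_{t\in I}|t|/\rho\to0$,*

$$\mu(S(I)\cap B(x,\rho))\sim f(x)v_{d-1}\rho^{d-1}|I|/b.$$

*Proof.* Write the manifold near $x$ as $x+v+\psi(v)$, with $v$ tangent, $\psi(v)$ normal, and $\|D\psi(v)\|\le C\|v\|$. Let $be$ be the tangent part of $\theta$, and put $H(v)=b\,e\cdot v+\theta\cdot\psi(v)$.

For small $c_1$, the derivative of $H$ along $e$ lies in $[b/2,2b]$ on $\|v\|\le c_1b$. Integration along lines parallel to $e$ gives (ii). It also gives (iii), because on $\|v\|\le\rho$ this derivative is $b+O(\rho)$, and $H=O(\rho^2)$ on $e^\perp$.

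For (i), use the segments $\{v+te:|t|\le c_1b/2\}$ with $v\perp e$ and $c_1b/4\le\|v\|\le c_1b/2$. Here $|H(v)|\le Cc_1^2b^2$. For small $c_1$, the image of each segment therefore contains $[-c_1b^2/8,c_1b^2/8]$. Each segment contributes length at least $|I|/(2b)$, and the base points $v$ fill a volume of order $b^{d-1}$. □

### 2.2. The neighbors that are found

Define

$$\Lambda(x)=2w\,v_{d-1}f(x)\int\frac{d\sigma(\theta)}{b(\theta,x)\,g_\theta(\theta\cdot x)}.$$

By Lemma 2.2(i) the integrand is at most $Cb^{1-d}$. Hence $0<\Lambda(x)<\infty$ by (2) and (3). Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a Poisson process of unit rate on $(0,\infty)$.

**Theorem 2.3.** *Assume (M). Let $w$ be fixed, let the directions be random, and let $m\to\infty$.*

*(a) If $m=o(n^{1-1/d})$, then for almost every $x$, given $X_1=x$,*

$$\big(\Lambda(x)\,m\,\hat r_i(x)^{d-1}\big)_{i\le k}\ \Rightarrow\ (\Gamma_i)_{i\le k}. \tag{4}$$

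*For almost every pair $(x,x^*)$, given $X_1=x$ and $X_2=x^*$, the two vectors converge jointly to independent copies of this limit.*

*(b) If $m/n^{1-1/d}\to\infty$, then with high probability the $k$ nearest neighbors of $X_1$ are candidates.*

The true distances satisfy $(nv_df(x)r_i(x)^d)_{i\le k}\Rightarrow(\Gamma_i)_{i\le k}$. In (4), the sample size has disappeared and the exponent has dropped by one. In case (a) we have $\hat r_1/r_k\to\infty$, so a typical point receives no true neighbor, and no approximate neighbor for any fixed approximation factor.

*Proof of (a).* We treat two base points; the proof for one is the same. Put $\rho=m^{-1/(d-1)}$, so that $\rho\to0$ and $n\rho^d\to\infty$. Fix $T$, and let $B=B(x,T\rho)$ and $B^*=B(x^*,T\rho)$. Call a sample point *outer* if it lies in neither ball.

Let $L_j^+$ and $L_j^-$ be the distances from $\theta_j\cdot x$ to the $w$-th projected outer point on its right and on its left, with the value $\infty$ if there is none. For $0<t\le T$, put

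$$S_j=\{z:-L_j^-<\theta_j\cdot(z-x)<L_j^+\},\qquad Y_j(t)=mn\,\mu(S_j\cap B(x,t\rho)).$$

Almost surely, every candidate of $x$ in $B$ lies in some $S_j$. Conversely, a sample point of $B\cap S_j$ is a candidate unless $S_j$ contains a further sample point of $B\cup B^*$ other than $x$.

*Step 1: uniform integrability.* Apply Lemma 2.2 with $\delta=\|x-x^*\|/2$. Write $b_j=b(\theta_j,x)$, and let $G_j$ be the event that $T\rho\le c_0b_j$ and $L_j^\pm\le c_0b_j^2$. If $T\rho\le c_0b_j$, part (i) of the lemma and the binomial lower tail give

$$\operatorname{Prob}(nL_j^\pm>u\mid\theta_j)\le C\exp(-cb_j^{d-2}u),\qquad 0\le u\le nc_0b_j^2.$$

Together with (2), this shows that $\operatorname{Prob}(G_j^c)=O(\rho^d+1/n)$. Since $m\rho^d=\rho$, all the $G_j$ hold with high probability.

On $G_j$, part (ii) gives $Y_j(T)\le Cn(L_j^++L_j^-)/b_j$. Hence, for $1<q<d/(d-1)$,

$$\operatorname E\big[Y_j(T)^q\mathbf 1_{G_j}\big]\le C\int b^{-q(d-1)}d\sigma<\infty, \tag{5}$$

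uniformly in $n$.

*Step 2: the total mass of the slabs.* Since $d\ge2$, the function $\|z-x\|^{-1}$ is $\mu$-integrable. Fix $K$ and let $A_j=\{z:|\theta_j\cdot(z-x)|\le K/n\}$. By (1) and dominated convergence,

$$\operatorname E\,n\mu(A_1\cap(B\cup B^*))\le C\int_{B\cup B^*}\frac{d\mu(z)}{\|z-x\|}\to0, \tag{6}$$

$$\operatorname E\,n\mu(A_1\cap A_2)\le C\int\frac1{\|z-x\|}\min\Big\{1,\frac1{n\|z-x\|}\Big\}d\mu(z)\to0.$$

Now use (3) and the Poisson limit for multinomial counts. Given $\theta_1,\theta_2$, the four variables $nL_1^\pm,nL_2^\pm$ are asymptotically independent, and $nL_j^\pm$ has the limit law of $\Gamma_w/g_{\theta_j}(\theta_j\cdot x)$. By Lemma 2.2(iii), $Y_1(t)$ and $Y_2(t)$ converge jointly to independent copies of

$$\frac{f(x)v_{d-1}t^{d-1}\,\Gamma_{2w}}{b(\theta,x)\,g_\theta(\theta\cdot x)},$$

where $\theta$ has law $\sigma$ and is independent of $\Gamma_{2w}$. The $Y_j(t)$ are exchangeable. Truncation, justified by (5), and Chebyshev's inequality give

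$$\frac1m\sum_jY_j(t)\to\Lambda(x)t^{d-1}\quad\text{in probability}. \tag{7}$$

*Step 3: overlaps.* By (5) and the tightness of $nL_1^\pm$, the indices with $n\max(L_j^+,L_j^-)>K$ contribute arbitrarily little to (7) when $K$ is large. For the other indices, $S_j\subset A_j$.

The number $N(z)$ of sets $A_j$ containing $z$ is binomial, with mean at most $u(z)=CKm/(n\|z-x\|)$. Thus $\operatorname E(N(z)-1)_+\le\min\{u(z),u(z)^2\}$. Rescaling the tangent coordinates by $\rho$, we obtain

$$\operatorname E\,n\int_B(N-1)_+\,d\mu\le C\int_{v\in\mathbf R^d,\ \|v\|\le T}\frac1{\|v\|}\min\Big\{1,\frac1{n\rho^d\|v\|}\Big\}dv\to0.$$

It follows that

$$n\mu\Big(B(x,t\rho)\cap\bigcup_jS_j\Big)\to\Lambda(x)t^{d-1}\quad\text{in probability}. \tag{8}$$

*Step 4: the inner points.* Condition on the directions, on the outer points, and on the numbers of points in $B$ and $B^*$. These numbers are asymptotic in probability to $n\mu(B)$ and $n\mu(B^*)$. The points of each ball, other than its center, are independent and follow the normalized restriction of $\mu$.

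By (8), the distances from $x$ to those in $B\cap\bigcup_jS_j$, divided by $\rho$, converge to a Poisson process on $[0,T]$ with mean function $\Lambda(x)t^{d-1}$. The same holds at $x^*$, and the two processes are conditionally independent.

With high probability, the conditional expected number of these points that fail to be candidates is at most

$$\frac Cm\sum_jY_j(T)\min\{1,\xi_j\},\qquad \xi_j=\frac{Y_j(T)}m+n\mu(S_j\cap B^*)+\mathbf 1\{x^*\in S_j\}.$$

By (1), (6) and tightness, $\xi_1\to0$ in probability. By (5), the displayed bound also tends to zero in probability. Since $T$ is arbitrary, (a) follows. □

*Proof of (b).* Condition on $X_1=x$. Fix $T$, and now put $\rho=Tn^{-1/d}$ and $B=B(x,\rho)$. Choose $\epsilon_n\to0$ so slowly that $\epsilon_n/\rho\to\infty$ and $m\epsilon_n/(n\rho)\to\infty$. By (1), for each $y\in B$ the zone

$$Z(y)=\{\theta:|\theta\cdot(y-x)|\le\epsilon_n/n\}$$

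has measure at least $2z_n$, where $z_n=c\epsilon_n/(n\rho)$.

Call $\theta$ *obstructed* for $X_i$ if a sample point other than $X_1$ and $X_i$ projects within $\epsilon_n/n$ of $x$. By (3), the probability $\pi_n(\theta)$ of this event tends to zero for almost every $\theta$.

Consider the points $X_i\in B$ for which the obstructed part of $Z(X_i)$ has measure greater than $z_n$. By Markov's inequality, their expected number is at most

$$\frac n{z_n}\int\pi_n(\theta)\,\mu\{y\in B:\theta\in Z(y)\}\,d\sigma\le C\int\frac{\pi_n}{b}\,d\sigma+\frac{C\rho}{\epsilon_n}.$$

Here we used Lemma 2.2(ii) where $c_0b\ge\rho$, and (2) elsewhere. Since $1/b$ is integrable, the bound tends to zero.

Any other point of $B$ is missed with conditional probability at most $e^{-mz_n}\to0$, and the expected number of points in $B$ is bounded. So with high probability all sample points of $B$ are candidates. Finally, $\limsup_n\operatorname{Prob}(r_k(x)\ge\rho)\to0$ as $T\to\infty$. □

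### 2.3. The number of projections for the complete graph

To recover every edge we need global regularity.

**Assumption (D).** The density $f$ is continuous and positive on a compact convex body $D\subset\mathbf R^d$, $d\ge3$, and vanishes outside it. The boundary of $D$ is $C^2$ with positive curvature.

Then $g_\theta(t)$, the integral of $f$ over the hyperplane $\{\theta\cdot z=t\}$, is continuous in $(\theta,t)$. Let $c_d=(d-1)v_{d-1}/(dv_d)$ be the density at zero of one coordinate of a random direction. For a unit vector $u$, let $\sigma_u$ be the uniform law on the unit sphere of $u^\perp$. Put

$$\kappa_\eta(x,u)=c_d\int\frac{d\sigma_u(\theta)}{g_\theta(\theta\cdot x)+\eta},\qquad M=\min_{x\in D,\ \|u\|=1}(v_df(x))^{1/d}\kappa_0(x,u).$$

For $\eta>0$ the function $\kappa_\eta$ is continuous, and it increases to $\kappa_0$ as $\eta\downarrow0$. By compactness, the minimum is attained, and it is the limit of the corresponding minima with $\kappa_\eta$.

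Interior points give values arbitrarily close to $M$. To see this, suppose that $g_\theta(\theta\cdot x)=0$ for some $\theta\perp u$. Then $x$ is a boundary point with normal $\theta$. Hyperplanes through $x$ at angle $\alpha$ from the tangent one have integral $O(\alpha^{d-1})$, so $\kappa_0(x,u)=\infty$. This cannot happen at a minimizer, and hence $\kappa_0$ is continuous there.

**Theorem 2.4.** *Assume (D), let $w$ be fixed, and let the directions be random. Put*

$$m^*=\frac{d}{2wM(d+1)^{1+1/d}}\;n^{1-1/d}(\log n)^{1+1/d}.$$

*For every $\epsilon>0$, the probability that Algorithm 1 returns the exact k-nearest-neighbor graph tends to one if $m\ge(1+\epsilon)m^*$, and to zero if $m\le(1-\epsilon)m^*$.*

For the uniform law on a ball, the minimum is attained at the center and $M=(d-1)/d$.

The proof rests on the next lemma, which is proved in the Appendix. For sample points $x,y$, write $r=\|y-x\|$ and $u=(y-x)/r$. Let $Q$ be the set of directions that make $y$ a candidate of $x$, and let $Z=\{\theta:|\theta\cdot(y-x)|\le\ell^2/n\}$.

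**Lemma 2.5.** *Fix $\eta,K>0$ and a compact set $D_0$ in the interior of $D$. With high probability, every pair with $r^d\le K\ell/n$ satisfies*

$$\sigma(Q)\ge\frac{2w(\kappa_\eta(x,u)-\eta)}{nr},$$

*and every such pair with $x\in D_0$ also satisfies*

$$\sigma(Q)\le\frac{2w(\kappa_0(x,u)+\eta)}{nr},\qquad\sigma(Q\setminus Z)\le n^{-2}.$$

*Proof of Theorem 2.4.* By monotonicity in $m$, we may assume that $2wMm\sim\lambda n^{1-1/d}\ell^{1+1/d}$ for a constant $\lambda>0$. The claim is that the critical value is

$$\lambda^*=\max_{t\ge0}t^{1/d}(1-t)=d(d+1)^{-1-1/d}.$$

*Let $\lambda>\lambda^*$.* Say that an edge of length $r$ leaving $x$ has *size* $t$ if $nv_df(x)r^d=t\ell$. By the binomial lower tail, the expected number of points whose $k$-th neighbor edge has size at least $t$ is at most

$$n^{1-t+o(1)}+n^{1-1/d-t/2+o(1)}. \tag{9}$$

The second term comes from points within $O((\ell/n)^{1/d})$ of the boundary. For these points, a fraction at least $1/2-o(1)$ of the relevant ball lies in $D$. In particular, with high probability all sizes are below 3.

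By Lemma 2.5, an edge of size at most $t\le3$ is missed with conditional probability at most $n^{-(1-o(1))\lambda t^{-1/d}}$. Divide $[0,3]$ into finitely many short intervals and apply (9) to each. With high probability no edge is missed, provided that

$$\lambda>\max_{t\ge0}t^{1/d}\max\{1-t,\ 1-1/d-t/2\}.$$

The second branch has maximum $[2(1-1/d)^{d+1}]^{1/d}\lambda^*<\lambda^*$, so this condition holds.

*Let $\lambda<\lambda^*$.* Put $t=1/(d+1)$ and take $\delta>0$ small. Choose an interior point $x_0$ and a unit vector $u_0$ with $(v_df(x_0))^{1/d}\kappa_0(x_0,u_0)\le M+\delta$. Define $R$ by $nv_df(x_0)R^d=t\ell$, and pack a small neighborhood of $x_0$ with order $R^{-d}$ disjoint balls of radius $R$.

Call one of these balls *special* if it contains exactly two sample points $x,y$, and

- $x$ is within $\delta R$ of its center;
- $(1-2\delta)R<\|y-x\|<(1-\delta)R$;
- the direction of $y-x$ lies in a fixed small cap around $u_0$.

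In a special ball, $y$ is the nearest neighbor of $x$.

For a sample of Poisson size with mean $n$, the balls are independent. If the neighborhood is small enough, each is special with probability at least $n^{-t-\delta/2}$. There are then at least $N=\lceil n^{1-t-\delta}\rceil$ special balls, except with probability $\exp(-n^c)$. The same holds for a sample of size $n$, because conditioning on that size multiplies probabilities by $O(\sqrt n)$.

Keep the first $N$ special balls. Given which balls are special, their edge directions are independent and have bounded densities. The probability that a given edge makes an angle of sine less than $n^{-1/2}$ with another is $O(Nn^{-(d-1)/2})\to0$. Discard such edges. With high probability at least $N/2$ remain.

Now condition on the data. By Lemma 2.5, a remaining edge $e$ is missed with probability

$$p_e=(1-\sigma(Q_e))^m\ge n^{-\lambda t^{-1/d}(1+O(\delta))}.$$

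Since $\lambda t^{-1/d}<1-t$, we have $\sum_ep_e\to\infty$ for small $\delta$.

For two remaining edges, write $\theta=a/\|a\|$ with $a$ standard normal. The event $\|a\|>\ell$ has probability at most $e^{-\ell^2/3}$. The components of $a$ along the two edges have joint density at most $n^{1/2}$. Since $nR\ge n^{2/3}$ for large $n$,

$$\sigma(Q_e\cap Q_{e'})\le Cn^{1/2}\Big(\frac{\ell^3}{nR}\Big)^2+e^{-\ell^2/3}+2n^{-2}=o(1/m).$$

Both edges are therefore missed with probability at most $(1+o(1))p_ep_{e'}$. By Chebyshev's inequality, some edge is missed with high probability. □

### 2.4. Arbitrary directions

We now allow any $m$, any $w$, and any directions. Let $f$ be a lower semicontinuous density on $\mathbf R^d$, $d\ge2$, that is continuous and positive at a point $x_0$. With $g_\theta(t)$ again denoting its hyperplane integrals, put

$$g_*=\inf_\theta g_\theta(\theta\cdot x_0),\qquad W_n=\frac{g_*}{(v_df(x_0))^{1/d}}\;n^{1-1/d}(\log n)^{1/d}.$$

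The number $g_*$ is positive. It is finite because the average of $g_\theta(\theta\cdot x_0)$ over $\theta$ is a multiple of $\int f(z)\|z-x_0\|^{-1}dz$.

**Theorem 2.6.** *Fix $\epsilon>0$ and a neighborhood of $x_0$. In each of the following cases, with high probability some sample point in this neighborhood does not have its nearest neighbor as a candidate.*

*(i) The directions are chosen in any way that is independent of the data, and $mw\le(1-\epsilon)W_n$.*

*(ii) The directions are arbitrary functions of the data, and $mw\le(1-\epsilon)d^{-1/d}W_n$.*

The windows of a point are slabs, and they must cover the places where its neighbor may lie. We use the following volume form of Bang's theorem. The choice of signs in the proof is Bang's.

**Lemma 2.7.** *Consider slabs $\{y:|\theta_j\cdot y-a_j|<h_j\}$, $j\le m$, with $h_j>0$ and $H=\sum_jh_j<R$. The part of $B(0,R)$ outside all of them has volume at least $v_d(R-H)^d$.*

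*Proof.* For $z\in B(0,R-H)$, take the lexicographically first vector of signs $s_j=\pm1$ that maximizes

$$\Big\|z+\sum_js_jh_j\theta_j\Big\|^2-2\sum_js_jh_ja_j.$$

Put $y=z+\sum_js_jh_j\theta_j$, which lies in $B(0,R)$. Reversing $s_j$ cannot increase the expression, so $s_j(\theta_j\cdot y-a_j)\ge h_j$. Thus $y$ lies outside every slab. Moreover $y$ determines the signs, and hence $z$. The map $z\mapsto y$ is an injective piecewise translation, so it preserves volume. □

*Proof of Theorem 2.6.* We use a sample of Poisson size with mean $n$, and show that the conclusion fails with probability $O(1/n)$. Conditioning on size $n$ then gives the theorem.

Let $\tau=1$ in case (i) and $\tau=1/d$ in case (ii). Choose $t<t_1<\tau$, $g<g_*$ and $\delta>0$ so that the radius defined by $nv_df(x_0)R^d=t\ell$ satisfies

$$(1+\delta)\frac{mw}{ng}\le(1-4\delta)R. \tag{10}$$

Choose a ball $U=B(x_0,r_0)$ inside the given neighborhood, on which $f(x_0)/2\le f\le(t_1/t)f(x_0)$. For small $r_0$ there is a bounded set $O$, disjoint from $U$, such that $f\mathbf 1_O$ has integral at least $g$ over every hyperplane within $2r_0$ of $x_0$.

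To find $O$, approximate $f$ from below by an increasing sequence of continuous functions of compact support. By compactness, one of them has integral greater than some $g_1>g$ over all hyperplanes through $x_0$, and hence over all nearby ones. Removing $U$ costs only $O(r_0^{d-1})$.

Pack $U$ with order $R^{-d}$ disjoint balls of radius $R$, called *cells*. The *core* of a cell is the concentric ball of radius $\delta R$. Let $\nu$ be the uniform law on the union of the cores.

*Step 1: the average width of a window.* Put $\eta=n^{-3/2}$. For $x$ in a core, consider the least $h$ such that $w$ sample points $z\in O$ satisfy

$$\eta<\pm\theta\cdot(z-x)\le h-\eta.$$

Let $L_\theta^\pm(x)$ be the minimum of this $h$ and $R$. It is stochastically at most $2\eta+\Gamma_w/(ng)$. Hence $\bar L_\theta=\int(L_\theta^++L_\theta^-)\,d\nu$ has mean at most $(2+o(1))w/(ng)$.

Split this integral according to consecutive intervals of length $2R$ for $\theta\cdot x$. There are $O(1/R)$ terms. Each involves $\nu$-mass $O(R)$, and so has $L^q$ norm at most $C_qRw/n$. Terms of the same parity depend on disjoint slabs of the Poisson process, and are independent. The Marcinkiewicz–Zygmund inequality gives, for every $q\ge2$,

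$$\|\bar L_\theta-\operatorname E\bar L_\theta\|_q\le C_qR^{1/2}w/n.$$

Let $\Theta$ be an $n^{-2}$-net of the sphere with $O(n^{2d})$ elements. Taking $q$ large, we find that with probability $1-O(1/n)$,

$$\bar L_\theta\le2(1+\delta)w/(ng)\quad\text{for all }\theta\in\Theta. \tag{11}$$

Condition on the sample points in $O$, and assume (11).

*Step 2: one system of directions.* Fix $\theta_1,\dots,\theta_m\in\Theta$. For $x$ in a core, let $H(x)$ be half the total width of the slabs

$$\{y:-L_{\theta_j}^-(x)<\theta_j\cdot(y-x)<L_{\theta_j}^+(x)\},\qquad j\le m.$$

By (10) and (11), $\int H\,d\nu\le(1-4\delta)R$. Call $x$ *good* if $H(x)\le(1-2\delta)R$. The good points have $\nu$-mass at least $2\delta$. By Lemma 2.7, the slabs of a good point leave uncovered a set $E(x)\subset B(x,(1-\delta)R)$ of volume at least $v_d(\delta R)^d$.

Call a cell a *witness* if it contains exactly two sample points, a good point $x$ and a point $y\in E(x)$. The probability of this event is at least $cn^{-t_1}$ times the fraction of its core that is good. The cells are independent, so

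$$\operatorname{Prob}(\text{no witness})\le\exp(-cR^{-d}n^{-t_1})\le\exp(-cn^{1-t_1}/\ell). \tag{12}$$

In a witness, $y$ is the nearest neighbor of $x$. Since $\|y-x\|<R$, for every $j$ there are $w$ points of $O$ projecting between $x$ and $y$, with margin $\eta$ at both ends. Since $O$ is bounded, these points remain between them when $\theta_j$ moves by at most $n^{-2}$. So $y$ is not a candidate for any system of directions that close to ours.

*Step 3.* In case (i), condition on the directions, round them to $\Theta$, and apply (12). In case (ii), take a union bound over $\Theta^m$. The logarithm of its size is $O(m\ell)=O(n^{1-1/d}\ell^2)$. This is negligible in (12) because $t_1<1/d$. □

Under (D), all neighbor edges have length $O((\ell/n)^{1/d})$ by (9). One sort with $w=CW_n$ therefore recovers the whole graph. So $W_n$ is the optimal order of the cost, and the cost in Theorem 2.4 exceeds it by a factor of order $\log n$. In symmetric cases even the constant is attained.

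**Corollary 2.8.** *Let $\mu$ be uniform on a convex body in $\mathbf R^d$, $d\ge2$, symmetric about $x_0=0$. Let $D_0$ be a compact neighborhood of $0$ in its interior, and let $\epsilon>0$.*

*(i) One sort, normal to a smallest central section and with $w\ge(1+\epsilon)W_n$, finds the $k$ nearest neighbors of all sample points in $D_0$ with high probability. Every data-independent system with $mw\le(1-\epsilon)W_n$ fails to do so with high probability.*

*(ii) For a ball, one sort with $w\ge(1+\epsilon)(2-2/d)^{1/d}W_n$ recovers the whole graph with high probability. The factor $(2-2/d)^{1/d}$ is less than $1.11$ for every $d$.*

*Proof.* Take $f$ to be the normalized indicator of the interior of the body. The lower bound is Theorem 2.6(i).

By Brunn's concavity theorem and symmetry, $g_\theta(t)\le g_\theta(0)=g_*$ for the chosen direction. By Chernoff's bound, for $r\asymp(\ell/n)^{1/d}$, with high probability every interval of length $r$ contains at most $(1+o(1))ng_*r$ projected points.

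The count (9) is valid for $d\ge2$, and only its first term is needed in $D_0$. So all neighbor edges leaving $D_0$ have size at most $1+o(1)$. In a ball, all have size at most $2-2/d+o(1)$. Substituting the corresponding lengths gives both claims. □

## 3. Application to dimension estimation

For even $k$, the estimator of Farahmand, Szepesvári, and Audibert (2007), computed from the output of Algorithm 1, is

$$\hat d(x)=\frac{\log2}{\log(\hat r_k(x)/\hat r_{k/2}(x))}.$$

Let $V=\log2/\log(\Gamma_k/\Gamma_{k/2})$. The ratio $\Gamma_{k/2}/\Gamma_k$ has the symmetric law $\mathrm{Beta}(k/2,k/2)$, so $V$ has median one. Benkő *et al.* (2022) used this fact to justify taking the median of the local estimates with exact neighbors.

**Theorem 3.1.** *Assume (M). Let $w$ be fixed, let the directions be random, and let $m\to\infty$. The empirical distribution of $\hat d(X_1),\dots,\hat d(X_n)$ converges weakly in probability*

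- *to the law of $(d-1)V$, if $m=o(n^{1-1/d})$;*
- *to the law of $dV$, if $m/n^{1-1/d}\to\infty$.*

*Its median converges in probability to $d-1$ and to $d$, respectively.*

*Proof.* Let $F_n$ be the empirical distribution function. In the first case, $\Lambda(x)$ cancels from the ratio in (4). By Theorem 2.3(a), $\hat d(X_1)$ and $\hat d(X_2)$ converge to independent copies of $(d-1)V$. Hence $\operatorname EF_n(z)\to\operatorname{Prob}((d-1)V\le z)$ and $\operatorname{Var}F_n(z)\to0$ for every $z$.

In the second case, Theorem 2.3(b) shows that the fraction of points with incorrect neighbors tends to zero in probability. For exact neighbors, the Poisson limit of the counts in small balls around two distinct points gives the same argument with exponent $d$.

The distribution function of $V$ is continuous and strictly increasing on $(0,\infty)$, so the medians converge. □

The bias can therefore be removed at no cost. For $m=\lceil\log n\rceil$, or any $m\to\infty$ with $m=o(\sqrt n)$, the estimator

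$$\tilde d=1+\operatorname{median}_i\hat d(X_i)$$

is consistent for every $d\ge2$. It takes $O(mn(\log n+wp))$ operations, with no factor exponential in $d$ or $p$.

Both effects can be seen in Table 1 of Murua and Wicker (2020). When $n$ goes from $10^5$ to $10^6$, none of their approximate estimates moves by more than $0.2$, while the exact ones move by up to $4$. For $d=5$ and $m=100$, the ratio of the approximate to the exact estimate lies between $0.75$ and $0.79$, and the ratio of the scales of our two limit laws is $4/5$. This comparison is only indicative. Their table reports means, and in its higher-dimensional rows the radius $m^{-1/(d-1)}$ is too large for a local limit to be accurate.

## 4. Conclusion

Sorting along a few random lines produces neighbors within hyperplane slices of the data. These suffice to estimate the intrinsic dimension in quasi-linear time, once the lost dimension is restored. The true neighbors require polynomially many projections, and no choice of directions changes the exponent for complete recovery.

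The lower bounds concern the rule of Definition 1.1. Other algorithms compute the exact graph in $O(n\log n+kn)$ time in fixed dimension (Callahan and Kosaraju 1995), and sorted lists can be exploited by means other than windows (van der Hoog, Rotenberg, Spalding-Jamieson, and Wulf 2026).

Three cases remain open. We have not determined the constant of Theorem 2.4 for $d=2$, where our argument fails because nearly collinear triples are too frequent. Theorems 2.4 and 2.6 do not cover curved manifolds. Finally, for an arbitrary law of dimension $s$, we do not know whether $m^2w$ can be replaced by $mw$ in Theorem 2.1(ii).

## Appendix

We prove Lemma 2.5. Since $d\ge3$, with high probability no two sample points are closer than $n^{-3/4}$. The expected number of pairs with $r^d\le K\ell/n$ is $O(n\ell)$. It therefore suffices to fix $x,y$ with $n^{-3/4}\le r\le(K\ell/n)^{1/d}$, and to bound the probability of failure over the other $n-2$ points by $O(n^{-1.1})$, uniformly in $x,y$.

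*The mean.* Write $\theta=su+(1-s^2)^{1/2}\omega$, where $\omega$ has law $\sigma_u$. On $Z$ we have $|s|\le\ell^2/(nr)\to0$, and the density of $s$ is $c_d+o(1)$. The slab between $x$ and $y$ has mass $r|s|(g_\omega(\omega\cdot x)+o(1))$, uniformly. Also

$$\int_0^1\operatorname{Prob}(\mathrm{Bin}(n-2,q)<w)\,dq=\frac w{n-1},$$

and the range $q\ge c\ell^2/n$ contributes only $e^{-\Omega(\ell^2)}$. Integrating first over $s$ gives

$$\operatorname E\sigma(Q\cap Z)\ge\frac{2w(\kappa_\eta(x,u)-o(1))}{nr}.$$

For $x\in D_0$, the hyperplane integrals near $x$ are bounded away from zero. The same calculation then gives

$$\operatorname E\sigma(Q\cap Z)=\frac{2w(\kappa_0(x,u)+o(1))}{nr},\qquad\operatorname E\sigma(Q\setminus Z)\le e^{-c\ell^2}.$$

Markov's inequality proves the assertion about $Q\setminus Z$.

*The influence of one point.* Let $I(z)$ be the measure of the directions in $Z$ for which $z$ projects between $x$ and $y$. Then

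$$\int I\,d\mu\le C\sigma(Z)\,\ell^2/n\le C\ell^4/(n^2r).$$

Write $z-x=\alpha u+hv$, with $h\ge0$ and $v$ a unit vector orthogonal to $u$. Represent $\theta$ by a standard normal vector $a$, and put $a_1=a\cdot u$ and $a_2=a\cdot v$. Unless $\|a\|>\ell$, membership in $Z$ forces $|a_1|\le\zeta=\ell^3/(nr)$.

The point $z$ projects between $x$ and $y$ when $\alpha a_1+ha_2$ lies between $0$ and $ra_1$. We can use this condition in two ways.

- Given $a_1\in[-\zeta,\zeta]$, it confines $a_2$ to an interval of length at most $\ell^3/(nh)$.
- Given $a_2$, and if $|\alpha|\ge2r$, it confines $a_1$ to the interval between $-ha_2/\alpha$ and $-ha_2/(\alpha-r)$. This interval meets $[-\zeta,\zeta]$ in length $O(\zeta r/|\alpha|)$.

Hence, for large $n$, we have $I(z)\le\beta=n^{-1/40}/(nr)$ outside the cylinder

$$|\alpha|\le rn^{1/20},\qquad h\le n^{-19/20}.$$

The probability that this cylinder contains one of the other sample points is at most

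$$Cnr\,n^{1/20}\,n^{-19(d-1)/20}=O(n^{-1.1}),$$

again because $d\ge3$.

*Concentration.* Condition on the cylinder containing none of them. The points remain independent, and the mean of $\sigma(Q\cap Z)$ changes by $O(n^{-1.1})\sigma(Z)=o(1/(nr))$.

Replacing a point $z$ by $z^*$ changes $\sigma(Q\cap Z)$ by at most $I(z)+I(z^*)$. The martingale that reveals the points one at a time therefore has increments at most $2\beta$ in absolute value. Its total conditional variance is at most

$$\Sigma=Cn\beta\int I\,d\mu\le\frac{C\ell^4n^{-1/40}}{(nr)^2}.$$

Freedman's (1975) inequality bounds the probability of a deviation of size $\Delta$ by $2\exp\{-\Delta^2/(2\Sigma+4\beta\Delta)\}$. For $\Delta=w\eta/(nr)$ this is at most $2\exp(-cn^{1/40}/\ell^4)$, which completes the proof. □
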